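# Matching Bounds on the Worst-Case Generalization Error of the Randomized Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gat (2003) used a microchoice argument to show that the generalization error (true error minus training error) of the perceptron algorithm is $O(1/\sqrt n)$ after a bounded number of updates on randomly chosen misclassified points. This paper determines, up to absolute constants, how far that result can be improved and extended. For $n$ training points in dimension $d\ge 9$, the largest expected generalization error, over all distributions and all fixed numbers of updates up to $k\le n$, is of order
$$\min\{k,\sqrt{dk\log(en/k)}\}/n .$$
This can be polynomially smaller than both the compression bounds and the VC bound. The lower bound, including its logarithm, comes from a distribution with widely varying norms on which the unmodified perceptron carries out a binary search for noise. The order of the best bound valid for arbitrary stopping rules is also determined, for every $d$ and every level $\delta\le 1/11$.

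**Keywords:** microchoice, perceptron, lower bound, sample compression

## 1. Introduction

Extending the work of Langford and Blum (1999), Gat (2003) bounds the generalization error of algorithms that reach a classifier in a continuous space through a sequence of choices. His application is the perceptron that corrects a randomly chosen misclassified point at each step. For a bounded number $k$ of updates he obtains $O(1/\sqrt n)$, removing a factor $\sqrt{\log n}$ from earlier bounds.

Later work covers growing $k$. With $k$ fixed in advance and random priorities attached to the training points, the perceptron is a stable compression scheme. For such schemes Hanneke and Kontorovich (2021) prove $O(\sqrt{k/n})$. Campi and Garatti (2023) obtain $k/n+O(\sqrt{\log n/n})$, and Garatti and Campi (2026) obtain $k/n+O(1/\sqrt n)$. VC theory gives $O(\sqrt{d/n})$ in dimension $d$, whatever the number of updates.

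The better of the last two bounds is still not tight. For $1\le k\le n$ put
$$\psi=\min\Big\{k,\ \sqrt{dk\log(en/k)}\Big\}.$$
I prove two results, both for the worst case over distributions with no restriction on norms or margins.

- If $d\ge9$, the largest expected generalization error after a fixed number $j\le k$ of updates is of order $\psi/n$ (Theorem 1).
- If $d\ge 1$ and $\delta\le1/11$, the smallest level-$\delta$ bound that depends only on $n,k,d,\delta$ and holds for every rule stopping within $k$ updates is of order
$$\min\Bigg\{1,\ \frac{\psi}{n}+\sqrt{\frac{\min\{d,\log k\}+\log(1/\delta)}{n}}\Bigg\}\tag{1}$$
(Theorem 2).

For example, when $d=n^{1/2}$ and $k=n^{3/4}$, the best of the bounds quoted above is of order $n^{-1/4}$. The true order is $n^{-3/8}\sqrt{\log n}$. Thus the known bounds are loose by a power of $n$, and yet a factor $\sqrt{\log n}$ returns and cannot be removed.

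The upper bound combines Gat's precedence orders with chaining for martingales, as used by Rakhlin, Sridharan, and Tewari (2015). The lower bound uses a tree search with a majority vote at each level, an idea from the regret lower bound of Ben-David, Pál, and Shalev-Shwartz (2009). Haghtalab, Roughgarden, and Shetty (2021) find a rate of similar form in smoothed online learning, and Hanneke and Kontorovich (2019) show that a logarithm is needed for specially designed compression schemes. Those lower bounds are free to design an adaptive adversary or a learner. Here the learner is given and the data are IID, so the search must be encoded in the distribution. Making a standard training method emulate another algorithm is in the spirit of Abbe and Sandon (2020).

Sections 2 and 3 contain definitions and notation. Section 4 proves the upper bound for a general class of algorithms. Section 5 describes a search program, and Section 6 constructs a distribution on which the perceptron executes it. The two theorems are proved in Section 7.

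## 2. Definition of a sampling algorithm

Let $\mathcal Z=\mathcal X\times\{-1,1\}$. The training set $\mathcal S$ consists of $n$ IID points from a distribution $\mathbf P$ on $\mathcal Z$. Repeated points are counted with multiplicity.

A *$k$-step sampling algorithm* makes at most $k$ requests. Each request names a set $B\subset\mathcal Z$. The answer is a training point chosen uniformly from those in $B$, or a report that there is none. The requests, the decision to stop and the output classifier are measurable functions of the preceding answers.

For the *perceptron algorithm*, $\mathcal X=\mathbb R^d$ and $c_a(x)=\operatorname{sign}(a\cdot x)$, with $\operatorname{sign}(0)=1$. The algorithm starts at $a=0$. An update chooses a misclassified training point $(x,y)$ uniformly at random¹ and replaces $a$ by $a+yx$. If no such point exists, $a$ stays unchanged.

Write $c_j$ for the classifier after $j$ updates. For fixed $j\le k$, it is the output of a $k$-step sampling algorithm, and it lies in a class of VC dimension $d$.

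A *stopping rule* is a random index $J\in\{0,\dots,k\}$, which may depend on the run and on the whole training set. The lower bounds will use only rules of Gat's form, which decide whether to stop from $j$, $c_j$ and $\mathcal S$.

## 3. Notation and terminology

- The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Logarithms are natural unless a base is shown.
- For $A\subset\mathcal Z$, $G(A)$ is $n\mathbf P(A)$ minus the number of training points in $A$. For a classifier $c$, $G(c)$ is the value of $G$ on the error set $\{(x,y):c(x)\ne y\}$. The *generalization error* of $c$ is $G(c)/n$.
- $U(n,k,d,\delta)$ is the infimum of the numbers $u$ such that the perceptron satisfies $\mathbf P(G(c_J)/n>u)\le\delta$ for all distributions and all stopping rules $J\le k$. In Gat's terminology, it is the smallest constant level-$\delta$ probabilistic upper bound (PUB).

Besides elementary probability inequalities, three known results are used.

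- *Haussler's bound* (Haussler, 1995). A family of subsets of an $N$-point set with VC dimension at most $d$ has, for $0<\epsilon\le1$, a cover of Hamming radius $\epsilon N$ with at most $e(d+1)(2e/\epsilon)^d$ members.
- *Dudley's inequality* (Vershynin, 2018, Section 8.1). Let $(X_f)$ be indexed by a finite metric space with metric $\rho$, diameter $\rho_0$ and covering numbers $\mathcal N(r)$. Suppose $\mathbf Ee^{\lambda(X_f-X_g)}\le e^{\lambda^2\rho(f,g)^2/2}$ for all $\lambda,f,g$. Then $\max|X_f-X_g|$ has mean $\lesssim\int_0^{\rho_0}\sqrt{\log\mathcal N(r)}\,dr$. With probability at least $1-\delta$, it is $\lesssim$ this integral plus $\rho_0\sqrt{\log(2/\delta)}$.
- *The VC bound* (Vershynin, 2018, Section 8.3, with the bounded differences inequality). With probability at least $1-\delta$, $\sup_a|G(c_a)|\lesssim\sqrt{n(d+\log(2/\delta))}$.

## 4. An upper bound for sampling algorithms

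Let the train-test set $\mathbf z$ consist of $n$ pairs $(z_i^+,z_i^-)$. Independent fair signs $\xi_i$ assign $z_i^{\xi_i}$ to $\mathcal S$ and $z_i^{-\xi_i}$ to a test set $\mathcal S'$. Put $f_A(i)=1_A(z_i^-)-1_A(z_i^+)$. The number of test points in $A$ minus the number of training points in $A$ is then $\sum_i\xi_if_A(i)$.

A sampling algorithm depends on only $O(k)$ of these signs, chosen adaptively. The first lemma bounds their contribution.

**Lemma 1.** *Fix $\mathbf z$, an integer $1\le q\le n$, and a family $\mathcal A$ of VC dimension at most $d$. Inspect the signs at distinct indices $i_1,\dots,i_T$, with $T\le q$, where each index and the decision to stop are determined by the signs already seen. Let*
$$V=\sup_{A\in\mathcal A}\Big|\sum_{t\le T}\xi_{i_t}f_A(i_t)\Big|.$$
*Then $\mathbf EV\lesssim\sqrt{dq\log(en/q)}$. With probability at least $1-\delta$,*
$$V\lesssim\sqrt{dq\log(en/q)}+\sqrt{q\log(2/\delta)}.$$

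**Proof:** For $f$ in the finite set $\{f_A:A\in\mathcal A\}\cup\{0\}$, let $X_f=\sum_{t\le T}\xi_{i_t}f(i_t)$. Define the metric $\rho(f,g)=\min\{2\sqrt q,\|f-g\|_2\}$. The indices are distinct, so on every run
$$\sum_{t\le T}(f(i_t)-g(i_t))^2\le\rho(f,g)^2 .$$
Each inspected sign is fair given the past. The inequality $\cosh x\le e^{x^2/2}$ therefore gives
$$\mathbf E\exp\Big(\lambda(X_f-X_g)-\frac{\lambda^2}2\sum_{t\le T}(f(i_t)-g(i_t))^2\Big)\le1 .$$
Together these verify the hypothesis of Dudley's inequality.

The quantity $\|f_A-f_{A'}\|_2^2$ is at most twice the Hamming distance between $A$ and $A'$ on the $2n$ positions of $\mathbf z$. Haussler's bound with $\epsilon=r^2/(4n)$ gives $\log\mathcal N(r)\lesssim d\log(8en/r^2)$. Finally,
$$\int_0^{2\sqrt q}\sqrt{d\log(8en/r^2)}\,dr\lesssim\sqrt{dq\log(en/q)}.\qquad\square$$

**Lemma 2.** *Let $c$ be the output of a $k$-step sampling algorithm, $1\le k\le n$, whose outputs lie in a class of VC dimension at most $d$. Then $|\mathbf EG(c)|\lesssim\psi$. With probability at least $1-\delta$,*
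$$|G(c)|\lesssim\psi+\sqrt{n\log(2/\delta)}.$$

**Proof:** Draw the $2n$ points of $\mathbf z$ independently from $\mathbf P$. For each request, draw an independent uniform precedence order on the $2n$ positions. To answer a request $B$, scan the positions whose points lie in $B$ in this order, inspecting their signs when necessary, and return the first training point found.

This gives the correct distribution of answers, which depends on $(\mathbf z,\xi)$ only through $\mathcal S$. Hence $\mathcal S'$ is independent of $(\mathcal S,c)$. If $A$ is the error set of $c$, then $G(c)-\sum_i\xi_if_A(i)$ has mean zero, and by Hoeffding's inequality its absolute value is $\lesssim\sqrt{n\log(2/\delta)}$ with probability $1-\delta/4$.

Now condition on $\mathbf z$ and the orders. Let $T\le n$ be the number of distinct signs inspected. Each new inspection finds a training point with conditional probability $1/2$, and this ends the current request. So $T>4k+u$ requires fewer than $k$ successes in $4k+u$ fair trials. With $q=\min\{n,4k\}$, Hoeffding's inequality gives
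$$\mathbf P(T>q+u)\le e^{-u/8},\qquad u=0,1,\dots$$

Split $\sum_i\xi_if_A(i)$ into three parts.

- The first $\min\{T,q\}$ inspected indices contribute at most $\min\{q,V\}$ in absolute value. Here $V$ is as in Lemma 1, applied at level $\delta/4$ to the family of error sets, whose VC dimension is at most $d$.
- The other inspected indices contribute at most $(T-q)_+$ in absolute value. This has mean at most $9$. With probability $1-\delta/4$ it is at most $\min\{n,1+8\log(4/\delta)\}\lesssim\sqrt{n\log(2/\delta)}$.
- Given the inspected signs, $A$ is fixed and the remaining signs are independent and fair. Their contribution has mean zero, and has absolute value $\lesssim\sqrt{n\log(2/\delta)}$ with probability $1-\delta/4$.

Since $k\le q\le4k$ and $\psi\ge1$, adding these estimates proves both claims. $\square$

## 5. A search program

The lower bound rests on the fact that a majority vote of $b$ draws from a pool of random signs gains about $\sqrt b$ on the whole pool, however large the pool is.

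**Lemma 3.** *Let $\Delta$ be the sum of $N\ge1$ independent fair signs. Let $\mu$ be the majority of $b$ uniform draws with replacement from these signs, where $b$ is odd. Then:*

(a) $\mathbf P(\Delta\ge\sqrt N/2)\ge3/32$.

(b) $\mathbf E\mu\Delta\ge0$, *and* $\mathbf E\mu\Delta\ge\sqrt b/60$ *if* $N\ge b$.

**Proof:** Since $\mathbf E\Delta^4\le3N^2$, the Paley–Zygmund inequality gives $\mathbf P(\Delta^2\ge N/4)\ge3/16$. Part (a) follows by symmetry.

For (b), write $\mathbf E[\mu\mid\Delta]=\Phi(\Delta/N)$. The function $\Phi$ is odd, and differentiating the binomial tail gives
$$\Phi'(x)=b\binom{b-1}{(b-1)/2}2^{-(b-1)}(1-x^2)^{(b-1)/2}.$$
Thus $\Phi$ is increasing and $\Delta\Phi(\Delta/N)\ge0$. For $|x|\le b^{-1/2}$ we have $\Phi'(x)\ge b(2b)^{-1/2}e^{-1/2}\ge0.4\sqrt b$. If $N\ge b$, it follows that
$$\mathbf E\mu\Delta\ge\frac3{16}\cdot\frac{\sqrt N}2\cdot\frac{0.4\sqrt b}{2\sqrt N}\ge\frac{\sqrt b}{60}.\qquad\square$$

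The program descends a binary tree of depth $L$, taking one such vote at each level. A *node* is a string $\sigma\in\{-1,1\}^\ell$ of length $|\sigma|=\ell\le L$. It is a *leaf* if $\ell=L$ and is *internal* otherwise. Give it the angle
$$\phi_\sigma=\frac\pi4\Big(1+\sum_{j\le\ell}\sigma_j2^{-j}\Big)\in(0,\pi/2).$$
Every node $\sigma'$ in the subtree rooted at the child $(\sigma,\zeta)$ satisfies $\zeta(\phi_{\sigma'}-\phi_\sigma)>0$. A single threshold, placed at the angle of the final leaf, therefore agrees with all $L$ votes. This is the source of the logarithm.

The program has one integer register $r$, initially $0$, and starts in the state $\mathsf{draw}_\emptyset$. Put $K_\ell=(6b^2)^\ell$. An internal node $\sigma$ of length $\ell$ has the following six instructions.

| From | To | Condition | Effect on $r$ |
|---|---|---|---|
| $\mathsf{draw}_\sigma$ | $\mathsf{count}_\sigma$ | none | add $(4b+1)K_\ell$ |
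| $\mathsf{draw}_\sigma$ | $\mathsf{count}_\sigma$ | none | add $(4b-1)K_\ell$ |
| $\mathsf{count}_\sigma$ | $\mathsf{draw}_\sigma$ | $r<(4b^2-2b)K_\ell$ | none |
| $\mathsf{count}_\sigma$ | $\mathsf{vote}_\sigma$ | $r>(4b^2-2b)K_\ell$ | none |
| $\mathsf{vote}_\sigma$ | $\mathsf{draw}_{(\sigma,-1)}$ | $r<4b^2K_\ell$ | none |
| $\mathsf{vote}_\sigma$ | $\mathsf{draw}_{(\sigma,1)}$ | $r>4b^2K_\ell$ | none |

The first two are the *draw instructions*, of sign $\zeta=1$ and $\zeta=-1$ respectively. The other four are *tests*. A leaf $\lambda$ has a single unconditional *exit instruction* from $\mathsf{draw}_\lambda$ to a final state $\mathsf{end}_\lambda$, which leaves $r$ unchanged. In all there are $M\le7\cdot2^L$ instructions.

An instruction is *enabled* if it leaves the current state and its condition holds. A *run* executes enabled instructions one after another.

Suppose a run enters an internal node $\sigma$ with $0\le r<K_\ell$. After $j$ draws there, with signs summing to $\Sigma$,
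$$4bj+\Sigma\le r/K_\ell<4bj+\Sigma+1 .$$
So $r/K_\ell<4b^2-3b$ if $j<b$, and $r/K_\ell\ge4b^2-b$ if $j=b$. The run therefore makes exactly $b$ draws. As $\Sigma$ is then odd, it moves to the child given by their majority, with $r<(4b^2+b+1)K_\ell\le K_{\ell+1}$.

By induction this happens at every level. Every complete run has exactly
$$\tau=L(2b+1)+1\le4Lb$$
steps. At each test, $r$ differs from the threshold by at least $1$.

## 6. Application: The perceptron algorithm

### 6.1. Formulation of the program in terms of vectors

The perceptron uses the same vector to decide whether a point is misclassified and to change its state. A transition vector must therefore single out its own starting state among all the states. This can be arranged by placing the states on orthogonal circles, as in Lenz's construction (Erdős, 1960). The property needed is that of strict double-normal pairs (Pach & Swanepoel, 2014).

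Split $\mathbb R^7$ into three coordinate planes and the direction $\mathbf e_7$. Ignoring directions and multiplicities, the graph of the program is a tree, so its non-final states can be properly two-colored. Assign to these states $s$ distinct unit vectors $p_s$, in the positive quadrant of the first plane for one color and of the second plane for the other. In the third plane put
$$p_{\mathsf{end}_\lambda}=(\cos\phi_\lambda,\sin\phi_\lambda),\qquad u_\sigma=(-\sin\phi_\sigma,\cos\phi_\sigma).$$
Adjacent states have orthogonal vectors. Choose $\gamma\in(0,1/4]$ so that $0\le p_s\cdot p_{s'}\le1-4\gamma$ whenever $s\ne s'$, and put $\beta=1-2\gamma$.

For $\epsilon>0$, give each instruction $I$ from $s$ to $s'$ a vector $v_I$ and an offset $\alpha_I$.

- For the draw instruction of sign $\zeta$ at $\sigma$:
$$v_I=p_{s'}-p_s+\epsilon\zeta u_\sigma+\epsilon(4b+\zeta)K_{|\sigma|}\mathbf e_7,\qquad\alpha_I=\beta.$$
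- For a test with condition $\kappa(r-\theta)>0$, where $\kappa=\pm1$:
$$v_I=p_{s'}-p_s-\kappa\epsilon^2\mathbf e_7,\qquad\alpha_I=1+\kappa\epsilon^3\theta.$$
- For an exit instruction:
$$v_I=p_{s'}-p_s,\qquad\alpha_I=1-\gamma.$$

The *weight* of a partial run is $p_{\mathsf{draw}_\emptyset}$ plus the sum of the vectors of the instructions executed.

**Lemma 4.** *For sufficiently small $\epsilon$, the weight $w$ of every partial run has the following properties.*

(a) *$w\cdot v_I+\alpha_I$ is negative if $I$ is enabled, and positive otherwise.*

(b) *If the run has ended at the leaf $\lambda$, then $w\cdot v_I+\alpha_I-\beta$ is negative when $I$ is the draw instruction of sign $-\operatorname{sign}(\phi_\lambda-\phi_\sigma)$ at some internal node $\sigma$. It is positive for every other $I$.*

**Proof:** There are finitely many partial runs, so the constants in $O(\cdot)$ may depend on $L$ and $b$. If the current state is $s$ and the register holds $r$, then
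$$w=p_s+\epsilon u+(\epsilon r+O(\epsilon^2))\mathbf e_7,$$
where $u$ lies in the third plane and $\|u\|\le\tau$.

If $I$ does not leave $s$, then
$$w\cdot v_I+\alpha_I\ge-(1-4\gamma)+(1-2\gamma)-O(\epsilon)>0 .$$
If $I$ is a draw or exit instruction leaving $s$, then $w\cdot v_I+\alpha_I\le-\gamma+O(\epsilon)<0$. If $I$ is a test leaving $s$, then $v_I$ has no component in the third plane, so
$$w\cdot v_I+\alpha_I=-\kappa\epsilon^3(r-\theta)+O(\epsilon^4).$$
Since $|r-\theta|\ge1$, this proves (a).

Now let $s=\mathsf{end}_\lambda$. Then $w$ has no component in the first two planes. For the draw instruction of sign $\zeta$ at $\sigma$,
$$w\cdot v_I+\alpha_I-\beta=\epsilon\zeta\sin(\phi_\lambda-\phi_\sigma)+O(\epsilon^2).$$
For any other instruction the left side is at least $\gamma-O(\epsilon)$. This proves (b). $\square$

### 6.2. Construction of the distribution

Fix such an $\epsilon$. Take $D$ orthogonal copies of $\mathbb R^7$, indicated by superscripts, and two more orthonormal directions $\mathbf g_1,\mathbf g_2$. The dimension is $7D+2$. The direction $\mathbf g_1$ supplies the offsets, and $\mathbf g_2$ counts the updates.

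Fix an integer $1\le t_0\le D\tau$ and a large number $H$. The distribution has three kinds of atoms.

- The *start atom* is $(-v_0,-1)$, where $v_0=H\mathbf g_1+\sum_ip^{(i)}_{\mathsf{draw}_\emptyset}$. Its mass is $1/3$.
- The *release atom* is $(x_*,1)$, where $x_*=H\mathbf g_2+\beta(t_0-\tfrac12)\mathbf g_1/H$. Its mass is $1/3$.
- Each copy $i$ and instruction $I$ has an *instruction atom* $(x_{i,I},1)$, where $x_{i,I}=v_I^{(i)}+(\alpha_I\mathbf g_1-\beta\mathbf g_2)/H$. Its mass is $1/(3DM)$.

**Lemma 5.** *For sufficiently large $H$ the following hold.*

(a) *At $a=0$, only the start atom is misclassified.*

(b) *Suppose updates have been made on the start atom and then on $t\le t_0$ instruction atoms, with those of each copy forming a partial run. Then the misclassified atoms are exactly the enabled instructions of all the copies, together with the release atom if $t=t_0$.*

(c) *Suppose that at $t=t_0$ the next update is on the release atom. Afterwards the start and release atoms are classified correctly. In every finished copy, the misclassified atoms are exactly the draw instructions listed in Lemma 4(b).*

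**Proof:** Part (a) holds because $c_0\equiv1$. In the rest of the proof, the constants in $O(\cdot)$ may depend on everything except $H$.

In (b), let $w_i$ be the weight of the partial run of copy $i$. Then
$$a=\sum_iw_i^{(i)}+(H+O(1/H))\mathbf g_1-(t\beta/H)\mathbf g_2 .$$
Hence
$$\begin{aligned}
a\cdot x_{i,I}&=w_i\cdot v_I+\alpha_I+O(H^{-2}),\\
a\cdot x_*&=\beta(t_0-\tfrac12-t)+O(H^{-2}),\\
a\cdot v_0&=H^2+O(1),
\end{aligned}$$
and Lemma 4(a) gives (b).

Adding $x_*$ to $a$ changes the first inner product by $-\beta+O(H^{-2})$. The other two are then $H^2+O(1)$. Lemma 4(b) gives (c). $\square$

Thus the perceptron runs the $D$ copies in a random interleaving. A copy can stall if an atom it needs is missing from the training set. I first analyze an ideal outcome in which every copy finishes.

### 6.3. Calculation of the error of the ideal outcome

For an internal node $\sigma$, the *pool* $(i,\sigma)$ consists of the training points at the two draw atoms of $\sigma$ in copy $i$. Let $N_{i,\sigma}$ be its size and $\Delta_{i,\sigma}$ the sum of the signs of its points.

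Attach to each nonempty pool a list of $b$ independent uniform draws from it, and let $\mu_{i,\sigma}$ be their majority sign. For an empty pool, let $\mu_{i,\sigma}$ be an independent fair sign. Following these signs from the root leads to a leaf $\lambda_i$. Put $\eta_{i,\sigma}=\operatorname{sign}(\phi_{\lambda_i}-\phi_\sigma)$.

The *ideal error set* $A^*$ contains, for each $(i,\sigma)$, the draw atom of sign $-\eta_{i,\sigma}$. Write
$$\Lambda=DL\sqrt b,\qquad\nu=\frac n{3DM}.$$

**Lemma 6.** *If $\nu\ge\max\{b,80\}$, then $\mathbf EG(A^*)\ge\Lambda/240$, and*
$$\mathbf P\big(G(A^*)\ge\Lambda/240-15\sqrt n\big)\ge17/20 .$$

**Proof:** Let $A_0$ be the set of all draw atoms. Put $Y_i=\sum_\sigma\eta_{i,\sigma}\Delta_{i,\sigma}$ and $Y=\sum_iY_i$. Then
$$G(A^*)=\tfrac12G(A_0)+\tfrac12Y .$$
Let $\mathcal F$ record the pool, if any, of each training point. Given $\mathcal F$, the signs in the pools are independent and fair. The pairs $(\mu_{i,\sigma},\Delta_{i,\sigma})$ are therefore independent, and each $\mu_{i,\sigma}$ is fair.

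The votes at the proper ancestors of $\sigma$ determine whether $\sigma$ lies on the path to $\lambda_i$. It does so with conditional probability $2^{-|\sigma|}$, and then $\eta_{i,\sigma}=\mu_{i,\sigma}$. Otherwise $\eta_{i,\sigma}$ equals the vote at the ancestor where the path turns away from $\sigma$, so this case contributes zero to the conditional mean of $\eta_{i,\sigma}\Delta_{i,\sigma}$. By Lemma 3(b),
$$\mathbf E[Y\mid\mathcal F]\ge\frac{\Lambda}{60}(1-Q),\qquad Q=\frac1{DL}\sum_{i,\sigma}2^{-|\sigma|}1\{N_{i,\sigma}<b\}.$$
Each $N_{i,\sigma}$ is binomial with mean $2\nu$, so Chebyshev's inequality gives $\mathbf EQ\le2/\nu\le1/40$. As $\mathbf EG(A_0)=0$, the first claim follows. Also $\mathbf P(Q>1/2)\le1/20$.

List the nodes of copy $i$ by increasing angle. Then $Y_i$ is twice a prefix sum of the $\Delta_{i,\sigma}$ minus their total, so $|Y_i|$ is at most three times the largest absolute prefix sum. Doob's inequality gives $\mathbf E[Y_i^2\mid\mathcal F]\le36\sum_\sigma N_{i,\sigma}$. The $Y_i$ are conditionally independent, so $\operatorname{Var}(Y\mid\mathcal F)\le36n$. In addition, $\operatorname{Var}G(A_0)\le n/4$.

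By Chebyshev's inequality, each of the events $Y<\mathbf E[Y\mid\mathcal F]-27\sqrt n$ and $G(A_0)<-3\sqrt n$ has probability at most $1/20$. The second claim follows. $\square$

## 7. Proofs of the matching bounds

### 7.1. The generalization error after a fixed number of updates

**Theorem 1.** *Let $d\ge9$ and $1\le k\le n$. For the perceptron algorithm in $\mathbb R^d$,*
$$\max_{j\le k}\ \sup_{\mathbf P}\ \mathbf E\,\frac{G(c_j)}n\ \asymp\ \frac{\min\{k,\sqrt{dk\log(en/k)}\}}n .$$
*Moreover, for an absolute constant $C$, there are a fixed $j\le k$ and a finitely supported distribution for which $G(c_j)\ge\psi/C-15\sqrt n$ with probability at least $3/4$.*

**Proof:** The upper bound is Lemma 2. For the lower bound, let $C_0\ge6400$ be an absolute constant, to be fixed below.

*Small $k$.* Suppose $k<C_0$. Give mass $1/2$ to each of $(\mathbf e_1,-1)$ and $(\mathbf e_2,-1)$. The classifier $c_1$ errs exactly on the atom that was not chosen. Its true error is $1/2$, and its expected number of training errors is $(n-1)/2$. So $\mathbf EG(c_1)=1/2\ge\psi/(2C_0)$.

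Also, $|G(c_1)|$ is the absolute deviation of a binomial count from $n/2$, so it is at most $\sqrt n$ with probability at least $3/4$. Both claims hold.

*Choice of parameters.* Now suppose $k_1=k/C_0\ge1$. Put
$$D=\min\Big\{\Big\lfloor\frac{d-2}7\Big\rfloor,\lfloor k_1\rfloor\Big\},\qquad L=\min\Big\{\Big\lfloor\frac{k_1}D\Big\rfloor,\Big\lceil\frac12\log_2\frac{en}k\Big\rceil\Big\},$$
and let $b$ be the largest odd integer not exceeding $k_1/(DL)$. Either $DL\ge k_1/2$ or $DL\gtrsim d\log(en/k)$. Since $b\ge k_1/(3DL)$,
$$\Lambda\ge\sqrt{k_1DL/3}\gtrsim\psi/C_0 .\tag{2}$$

Put $m=n/D$. Then $m\ge C_0Lb\,n/k$, and
$$M\le24\sqrt{n/k}\le24\sqrt{m/(C_0b)}.$$
Consequently
$$m\ge C_0,\qquad\tau\le m,\qquad M\le m,\qquad\nu=\frac m{3M}\ge\sqrt{bm}\ge\max\{b,\sqrt m\}.$$
In particular, Lemma 6 applies.

Finally, put
$$D_0=\lfloor D/m^4\rfloor,\qquad t_0=D\tau-D_0,\qquad j=t_0+2 .$$
Then $j\le4k_1+2\le k$. Use the distribution of Section 6.2, padded with zero coordinates.

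*Coupling with the ideal outcome.* Carry out the first $j$ updates as follows. Choose a misclassified training point uniformly. If it belongs to a pool, use the next entry of that pool's list in its place.

By Lemma 5, each pool is at that time either entirely misclassified or entirely correct. The substitution therefore leaves the law of the run unchanged. No list is used more than $b$ times, and a copy $i$ that finishes does so at $\lambda_i$.

*The exceptional events.* Let $F_1$ be the event that the start atom or the release atom occurs fewer than $n/4$ times. By Hoeffding's inequality,
$$\mathbf P(F_1)\le2e^{-n/72}\le2e^{-m/72}.$$

Call a copy *deficient* if one of its atoms is absent from $\mathcal S$. Let $F_2$ be the event that $\tau$ times the number of deficient copies exceeds $D/m^4$. By Markov's inequality,
$$\mathbf P(F_2)\le\tau m^4Me^{-\nu}\le m^6e^{-\sqrt m}.$$

Outside $F_1\cup F_2$, the copies that are not deficient can together execute at least $D\tau-D_0=t_0$ instructions. The run therefore reaches $t=t_0$. At that time only $D_0$ steps remain in all the copies combined, so at most $D_0$ copies are unfinished.

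Let $N_i$ be the number of training points in copy $i$. It is binomial with mean $m/3$, so $\mathbf EN_i^2\le m^2$. Let $W$ be the largest total of $N_i$ over any $D_0$ copies. By the Cauchy–Schwarz inequality $W^2\le D_0\sum_iN_i^2$, and hence
$$\mathbf EW\le m\sqrt{D_0D}\le D/m .$$

Let $F_3$ be the event that neither $F_1$ nor $F_2$ occurs, but update $j$ is not on the release atom. At most $W$ misclassified points compete with at least $n/4$ occurrences of that atom. Thus
$$\mathbf P(F_3)\le4\mathbf EW/n\le4/m^2 .$$

*Comparison.* Outside $F_1\cup F_2\cup F_3$, Lemma 5(c) shows that the error set of $c_j$ differs from $A^*$ only in the unfinished copies. In that case $|G(c_j)-G(A^*)|\le D_0m+W$. In all cases the difference is at most $2n=2Dm$. Therefore
$$\mathbf E|G(c_j)-G(A^*)|\le\frac D{m^3}+\frac Dm+2Dm\Big(2e^{-m/72}+m^6e^{-\sqrt m}+\frac4{m^2}\Big)\lesssim\frac Dm .$$
The implied constant does not depend on $C_0$. Since $m\ge C_0$ and $D\le\Lambda$, we can fix $C_0$ so that this expectation is at most $\Lambda/5000$.

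Lemma 6 now gives $\mathbf EG(c_j)\ge\Lambda/500$. By Markov's inequality, $|G(c_j)-G(A^*)|\le\Lambda/500$ with probability at least $9/10$. Combining this with Lemma 6,
$$\mathbf P\big(G(c_j)\ge\Lambda/500-15\sqrt n\big)\ge3/4 .$$
Both claims follow from (2). $\square$

The theorem concerns the actual error, so it also limits bounds computed from the data, such as Gat's. On the distribution just constructed, any level-$\delta$ PUB for the generalization error of $c_j$ is at least $\psi/(Cn)-15/\sqrt n$ with probability at least $3/4-\delta$.

### 7.2. The best bound for arbitrary stopping rules

**Theorem 2.** *For all $d\ge1$, $1\le k\le n$ and $0<\delta\le1/11$, $U(n,k,d,\delta)$ is within absolute constant factors of (1). For $k>n$,*
$$U(n,k,d,\delta)\asymp\min\Big\{1,\sqrt{(d+\log(1/\delta))/n}\Big\}.$$

**Proof:** Let $k\le n$. Clearly $U\le1$. If $d\le\log k$, the upper bound follows from the VC bound. Otherwise, apply Lemma 2 to each of $c_0,\dots,c_k$ at level $\delta/(k+1)$.

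For the lower bound it suffices to treat the three terms separately.

*The confidence term.* Let the labels be fair signs and take $J=0$. Then $G(c_0)$ is half the sum of the labels. Divide them into
$$h=\min\{n,\lfloor\log(1/\delta)/\log11\rfloor\}\ge1$$
groups, each of size at least $n/(2h)$. By Lemma 3(a), all the group sums are at least $\frac12\sqrt{n/(2h)}$ with probability at least $(3/32)^h>\delta$. Hence
$$nU\gtrsim\sqrt{nh}\asymp\min\{n,\sqrt{n\log(1/\delta)}\},\qquad\text{and in particular }nU\gtrsim\sqrt n.\tag{3}$$

*The term $\psi$.* If $d\ge9$, Theorem 1 gives $nU\ge\psi/C-15\sqrt n$. If $d\le8$, then $\psi\le\sqrt{8n}$. In both cases (3) yields $\psi\lesssim nU$.

*The stopping term.* Put $D=\min\{d,\lfloor\frac14\log k\rfloor\}$. By (3), we may assume $D\ge2$. Let $\mathbf P$ be uniform on $\{\mathbf e_1,\dots,\mathbf e_D\}\times\{-1,1\}$.

The first $D$ coordinates of $a$ stay in $\{0,-1\}$, and each update flips one of them. Stop when the training error is minimal among all linear classifiers, or after $k$ updates. Some state in $\{0,-1\}^D$ attains this minimum.

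By Chebyshev's inequality, all $2D$ atom counts lie between $n/(4D)$ and $3n/(4D)$, except with probability at most
$$16D^2/n\le16D^2e^{-4D}<0.03 .$$
For such a training set, each coordinate has probability at least $1/(3D)$ of being flipped at each update. From any state, a given minimizer is reached within $D$ updates with probability at least $D!/(3D)^D\ge(3e)^{-D}$. Since $k\ge e^{4D}$, we have $\lfloor k/D\rfloor\ge3(3e)^D$. The minimizer is therefore missed with probability at most $e^{-3}$.

At a minimizer, $G=\frac12\sum_i|\Delta_i|$, where $\Delta_i$ is the sum of the labels at $\mathbf e_i$. By Lemma 3(a) and the bound on the counts, this quantity has mean $\gtrsim\sqrt{nD}$. Replacing one training point changes it by at most $1$, so its variance is at most $n/2$ by the Efron–Stein inequality. It is thus within $2\sqrt n$ of its mean with probability at least $7/8$.

It follows that $G(c_J)\ge\sqrt{nD}/C'-2\sqrt n$ with probability at least $3/4$, for an absolute constant $C'$. With (3), this gives $nU\gtrsim\sqrt{n\min\{d,\log k\}}$.

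*The case $k>n$.* The upper bound is the VC bound. The lower bound follows from the case $k=n$, because $U$ is nondecreasing in $k$ and $\psi/n=\min\{1,\sqrt{d/n}\}$ when $k=n$. $\square$

## 8. Conclusion

The theorems mark the limits of Gat's $O(1/\sqrt n)$ rate at a fixed level $\delta\le1/11$. Uniformly over distributions and stopping rules, that rate holds exactly when $\min\{k,d\}$ stays bounded. Uniformly over distributions and fixed numbers of updates up to $k\le n$, it holds exactly when $\min\{k^2,\,dk\log(en/k)\}=O(n)$.

For $d\ge9$, the perceptron attains, up to a constant, the largest expected generalization error possible for any $k$-step sampling algorithm with outputs in a class of VC dimension $d$. The constants were not optimized. The construction uses two atoms of very large norm, so it leaves open whether better bounds hold for data on the unit sphere. The order of the expected error for $d\le8$ is also left open, although Theorem 2 covers these dimensions.

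## Note

1. The choice is made afresh at each update, following the description in Section 6.1 of Gat (2003). His formal version attaches a precedence order to each working hypothesis, and so would reuse that order if a hypothesis recurred.
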